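# Beyond Reachability: Doubly Exponential Periods and the Complexity of Conditional Independence in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic Bayesian network (DBN), conditional independences appear and disappear over time. Aghamov et al. (2025) asked how hard it is to verify temporal properties of this evolution. For independences implied by the graph, they left a gap between NP- and coNP-hardness and membership in PSPACE. For independences of the distribution, they proved hardness for the Skolem problem. We close the gap: the graphical problem is PSPACE-complete, both for linear temporal logic (LTL) and for Büchi automata. We then determine the complexity of the distributional problem for specifications that concern only long-run behavior. It is NEXP-complete for "independent infinitely often", complete for exponential time with polynomially many alternations for LTL, and EXPSPACE-complete for automata. The lower bounds come from rings whose joint period is the least common multiple of their lengths. A DBN can draw the length of a ring at random, so $n$ binary variables produce independence patterns of period $\exp(2^{\Theta(n)})$. These lower bounds persist when every conditional probability is arbitrarily close to $1/2$.

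## 1 Introduction

Conditional independence (CI) is the basis of inference and structure learning in graphical models. In a finite Bayesian network, the independences implied by the graph are decided in polynomial time by d-separation (Geiger et al., 1990). A DBN repeats one slice of such a network indefinitely (Murphy, 2002). A statement such as "the output is independent of the secret given the public input" then has a truth value at every time, and these values form an infinite word, the *trace*.

Aghamov et al. (2025) initiated the verification of traces against LTL formulas and nondeterministic Büchi automata (NBAs). They distinguish *structural* CI, meaning d-separation, from *stochastic* CI, meaning independence under the given probabilities. They show that the structural problems are NP-hard, coNP-hard and in PSPACE. They also show that deciding whether a stochastic CI ever holds is at least as hard as the Skolem problem, which asks whether a rational linear recurrence has a zero. The first result leaves the complexity undetermined. The second concerns an isolated moment of independence, and does not rule out deciding long-run behavior. This leads to the following question.

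> *How complicated can the long-run pattern of independences in a DBN be, and what exactly does it cost to verify a property of that pattern?*

Our starting point is a construction for sequence memory. Kumar et al. (2026) assemble Hopfield networks from disjoint rotating rings of randomly sampled lengths. Each ring is short, but the joint period is the least common multiple of the lengths. In their networks every ring occupies its own neurons. We let the DBN itself sample the length. Its distribution then contains exponentially many rings at once, and a single independence test reads all of them. We use their joint position as a clock on which a computation is written out.

**Informal Theorem** (Theorems 1, 2 and 4). *Structural traces of $n$-variable DBNs have period at most $\exp((1+o(1))\sqrt{n\ln n})$, and verifying them is PSPACE-complete. Stochastic traces can have doubly exponential period, and verifying their long-run behavior against an automaton is EXPSPACE-complete, even when every variable is almost a fair coin.*

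Our contributions are as follows.

- **Exact complexity of structural CI.** Both model-checking problems of Aghamov et al. are PSPACE-complete. For NBAs, one fixed automaton suffices.
- **Exact complexity of long-run stochastic CI.** We prove matching upper and lower bounds for three classes of specifications. Since PSPACE $\ne$ EXPSPACE, the stochastic problem is unconditionally harder than the structural one.
- **Robustness to noise.** The stochastic lower bounds need neither deterministic variables nor large parent sets.

## 2 Related Work

The closest work is Aghamov et al. (2025), whose model we use. Their Example 4.3 joins prime-length rings by a chain of colliders and is the basis of their NP-hardness proof. Our structural gadget extends that chain to a series-parallel network. Table 1 compares the results.

| | Aghamov et al. (2025) | This work |
|---|---|---|
| Structural period, upper bound | $2^{O(n^2)}$ | $\exp((1+o(1))\sqrt{n\ln n})$, tight |
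| Structural LTL and NBA | NP-hard, coNP-hard, in PSPACE | PSPACE-complete |
| Stochastic period | – | $\exp(2^{\Theta(n)})$ |
| Stochastic, "infinitely often" | – | NEXP-complete |
| Stochastic, prefix-independent LTL | – | AEXP(poly)-complete |
| Stochastic, prefix-independent NBA | – | EXPSPACE-complete |
| Stochastic, unrestricted NBA | Skolem-hard | EXPSPACE-hard, Turing-equivalent to Skolem |

*Table 1: Comparison with the previous bounds.*

Coprime cycles are a classical source of hardness, for unary automata (Stockmeyer and Meyer, 1973) and for linear recurrences (Blondel and Portier, 2002). Göller and Lohrey (2010) combined Chinese remaindering with the serializability of PSPACE to prove lower bounds for one-counter processes. Our structural automaton bound follows their method. Göller et al. (2010) scaled serializability up to EXPSPACE. Evaluating quantifiers by nested "until" operators is familiar from model checking of compressed paths (Markey and Schnoebelen, 2003).

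Berstel and Mignotte (1976) showed that the periodic part of the zero set of a linear recurrence is computable. Almagor et al. (2021) used prefix-independence to avoid the Skolem problem. Our upper bounds follow this line, with explicit running times. Section 6 uses the signed-weight trick known in quantum computing as probabilistic error cancellation (Temme et al., 2017).

## 3 Setup: Dynamic Bayesian Networks

Let $V$ be a set of $n$ variables with finite domains, and let $V^t$ be its copy at time $t\ge0$. A *template* specifies a directed acyclic graph on $V^0$. It also specifies the parents of each $v^t$, $t\ge1$, in $V^{t-1}\cup V^t$, acyclically and in the same way for all $t\geq1$. We write $G_t$ for the resulting graph on slices $0,\dots,t$. A *DBN* adds two conditional probability tables per variable, one for slice $0$ and one for all later slices. Tables are listed explicitly and have rational entries.

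**Definition 1 (Trace).** A *proposition* is an expression $(X\perp Y\mid Z)$ with $X,Y,Z\subseteq V$ disjoint. It holds *structurally* at time $t$ if $Z^t$ d-separates $X^t$ from $Y^t$ in $G_t$. It holds *stochastically* if $X^t$ and $Y^t$ are independent given $Z^t$. For a finite set $\mathcal A$ of propositions, the *trace* is the infinite word over $2^{\mathcal A}$ whose letter at $t$ is the set of propositions holding at $t$.

*Model checking* asks whether the trace satisfies a given LTL formula or is accepted by a given NBA. We write $\mathsf U$, $\Diamond$ and $\Box$ for "until", "eventually" and "always".

**Definition 2 (Limit trace).** The *limit trace* is the purely periodic word that differs from the trace in finitely many positions. Its least period is the *period* of the trace. We will see that it always exists.

**Definition 3 (Prefix-independence).** A specification is *prefix-independent* if adding or removing a finite prefix never changes whether a word satisfies it.

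Such a specification has the same truth value on the trace and on the limit trace. Every formula $\Box\Diamond\varphi$ is an example. We treat prefix-independence as a promise on the input.

The class AEXP(poly) consists of the languages decided by alternating machines in exponential time with polynomially many alternations. It lies between NEXP and EXPSPACE. Equivalently, membership of $x$ has the form
$$\mathsf Q_q y_q\cdots \mathsf Q_1y_1\;\psi(x,y_1,\dots,y_q),\tag{1}$$
where $q$ is polynomial in $|x|$, each $\mathsf Q_j\in\{\exists,\forall\}$ ranges over binary strings of a common exponential length, and $\psi$ is decidable in time exponential in $|x|$.

## 4 Analytical Tools

### 4.1 Least Common Multiples

The prime number theorem gives $\ln\operatorname{lcm}(1,\dots,m)\sim m$. Let $g(n)$ be the largest least common multiple of positive integers with sum at most $n$. Landau (1903) proved $\ln g(n)\sim\sqrt{n\ln n}$.

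**Fact 1** (Schwarz, 1970). *For every Boolean $n\times n$ matrix $B$ there is $1\le P\le g(n)$ such that $B^{s+P}=B^s$ for all $s\ge(n-1)^2+1$.*

### 4.2 Residues and Serialization

We identify $s\in\{0,\dots,2^m-1\}$ with its $m$ binary digits.

**Fact 2** (Chiu et al., 2001; see also Hesse et al., 2002). *Let $Q$ be the product of the first $m$ primes. In time polynomial in $m$, one can construct Boolean formulas for the binary digits of $t\bmod Q$ in terms of the binary digits of the residues of $t$ modulo these primes. Moreover, iterated sums and products of integers are computable in logarithmic space.*

**Fact 3** (Hertrampf et al., 1993; see Göller and Lohrey, 2010). *For every $L\in\mathrm{PSPACE}$ there are a regular language $R$ and a polynomial-time map from $x$ to a Boolean formula $\beta_x$ in $m\geq1$ variables such that*
$$x\in L\iff\beta_x(0)\,\beta_x(1)\cdots\beta_x(2^m-1)\in R.$$

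The sources provide logspace-uniform $\mathrm{NC}^1$ and $\mathrm{AC}^0$ circuits, respectively. These unfold into formulas of polynomial size.

### 4.3 Eventual Zeros of Linear Recurrences

**Fact 4** (Skolem–Mahler–Lech; see Everest et al., 2003). *Let $\gamma_1,\dots,\gamma_r$, $r\ge1$, be nonzero complex numbers such that $\gamma_i/\gamma_j$ is not a root of unity for $i\ne j$. If $c_1,\dots,c_r$ are nonzero polynomials, then $\sum_i c_i(k)\gamma_i^k$ vanishes for only finitely many $k\in\mathbb N$.*

**Lemma 1.** *Let $u_t=\alpha H^t\beta$, where $H$ is a rational $D\times D$ matrix and $\alpha,\beta$ are rational vectors. Put $P_D=\operatorname{lcm}(1,\dots,2D^4)$. On each residue class $b$ modulo $P_D$, either $u_t=0$ for all $t\ge D$, or $u_t=0$ only finitely often. Given $\alpha,H,\beta$ and $b$ in binary, one can decide which case holds in polynomial time.*

The proof is in Appendix A.

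## 5 Periods and Complexity of Independence Traces

We first describe the two objects behind the lower bounds. We then state the main results with proof sketches. Full proofs are in Appendices B–D.

**Definition 4 (Circuit DBN and random ring).** A *circuit DBN* has binary variables, and each of its tables is a fair coin or a deterministic function of at most two parents. A *random ring* of order $k$ draws $\ell$ uniformly from $\{1,\dots,2^k\}$ at time $0$, retains it, and maintains the counter $t\bmod\ell$.

Any process whose initial state and update are computed by Boolean circuits with fresh random bits is a circuit DBN. We use one variable per gate and set a gate to $0$ in slices where it is not used. A random ring needs one comparator and one incrementer, hence $O(k)$ variables.

**Definition 5 (Spelling).** Let $w(0),\dots,w(2^m-1)$ be nonempty subsets of a set $\mathcal A$ of labels. A template or DBN *spells* $w$ if it has one proposition per label, and deleting the empty letters from its limit trace leaves $\big(w(0)\cdots w(2^m-1)\big)^\omega$.

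**Theorem 1 (Structural CI).**

1. **(Period)** *The largest period of a structural trace on $n$ variables is $\exp((1+o(1))\sqrt{n\ln n})$.*
2. **(Recurrence)** *Deciding $\Box\Diamond(X\perp Y\mid Z)$ is NP-complete.*
3. **(LTL and automata)** *Structural model checking is PSPACE-complete for LTL and for NBAs. Hardness holds for prefix-independent specifications, and for one fixed NBA.*

**Theorem 2 (Stochastic CI).**

1. **(Period)** *The largest period of a stochastic trace on $n$ binary variables is $\exp(2^{\Theta(n)})$.*
2. **(Recurrence)** *Deciding $\Box\Diamond(X\perp Y\mid Z)$ is NEXP-complete.*
3. **(LTL)** *Model checking prefix-independent LTL formulas is AEXP(poly)-complete.*
4. **(Automata)** *Model checking prefix-independent NBAs is EXPSPACE-complete. Hardness holds for one fixed NBA.*
5. **(Arbitrary specifications)** *Without prefix-independence, both model-checking problems are Turing-equivalent to the Skolem problem.*

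All the hardness results for complexity classes follow from one statement.

**Theorem 3 (Spelling theorem).**

1. **(Templates)** *Given, for each $a\in\mathcal A$, a Boolean formula in the $m$ digits of $s$ expressing $a\in w(s)$, one can construct in polynomial time a template that spells $w$ structurally.*
2. **(Distributions)** *Suppose that the label set $\mathcal A$ and the binary expansion of $m\ge1$ are computable from an input $x$ in polynomial time, and that $w(s)$ is computable from $(x,s)$ in time $2^{\mathrm{poly}(|x|)}$. Then one can construct in time $\mathrm{poly}(|x|)$ a circuit DBN that spells $w$ stochastically. Each proposition has the form $(X\perp Y)$ for two single variables that are uniform at all times.*

In Item 2, $m$ may be exponential in $|x|$, so the spelled word may be doubly exponentially long.

*Proof Sketch of Theorem 3.*

*1.* A collider in slice $0$ that feeds a ring of length $p$ is open or closed according to $t\bmod p$. A series-parallel network of such colliders evaluates any formula in the residues of $t$. By Fact 2, such formulas can access the binary digits of $t$ modulo a product of primes.

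*2.* A random ring makes a correlation proportional to $\sum_\ell c(\ell,t\bmod\ell)$, for coefficients $c$ of our choice. The residues of $t$ modulo exponentially many primes can hold the whole computation of $w(s)$, and such a sum can check it. The difficulty is that correct computations would occur in a scrambled order. We add a second family of primes and one linear equation, which force the computation for $s$ into the $s$-th of a sequence of consecutive time intervals. The equation needs a quotient as a witness. Storing it in further coprime rings would change the equation being witnessed, so we slow all rings down and read the quotient from the low-order part of $t$. ∎

*Proof Sketch of Theorems 1 and 2.* Structural traces are governed by powers of an $n\times n$ Boolean matrix, so Fact 1 applies. A stochastic proposition holds at the zeros of a recurrence of exponential order, so Lemma 1 computes any letter of the limit trace in exponential time. This gives the upper bounds. For the lower bounds, we spell the truth table of a verifier. An LTL formula evaluates a quantifier prefix over this table, and an automaton tests its membership in the regular language of Fact 3. ∎

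**Remark 1.** The long period already has a short description. Take a random ring and a fresh fair coin $X$. Let $Y=X$ when the counter is nonzero, and let $Y$ be another fresh coin otherwise. The correlation of $X$ and $Y$ is the fraction of lengths $\ell\le2^k$ that do not divide $t$. Hence
$$X^t\perp Y^t\iff\operatorname{lcm}(1,\dots,2^k)\mid t.\tag{2}$$
For $k=6$, twelve bits of memory give a period above $10^{27}$.

## 6 Noise, Sparsity and Positivity

Deterministic variables are a well-known source of independences that the graph does not imply. One might therefore expect noise to remove the phenomena of Theorem 2. It does not.

**Theorem 4 (Robustness to noise).** *Fix a rational $\varepsilon\in(0,1/2)$. The lower bounds in Items 1–4 of Theorem 2 hold for binary DBNs in which every variable has at most four parents and every table entry lies in $\{\varepsilon,\frac12,1-\varepsilon\}$.*

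*Proof Sketch.* In addition to the noise, we flip each gate deliberately with probability $\varepsilon$ and record the parity of the deliberate flips. When outcomes are weighted by the sign of this parity, the two ways of getting a gate wrong cancel exactly. Errors in the parity record only multiply correlations by a positive factor. The trace is therefore unchanged. See Appendix E. ∎

## 7 Conclusion

We have determined the complexity of structural CI model checking in DBNs, and that of prefix-independent stochastic CI model checking. The two settings differ by an exponential, both in the period of the trace and in the space needed for automaton specifications. In the constructions, a graph pays for each ring separately, while a distribution holds exponentially many rings in one register.

**Limitations.** We do not settle the Skolem problem, so decidability for unrestricted stochastic specifications remains tied to it. The results are worst-case statements about exact independence. The nonzero correlations in our reductions are extremely small, and in Theorem 4 they decay exponentially with time. We make no claim about approximate independence or about testing from samples.

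## A Eventual Zeros

*Proof of Lemma 1.* Let $\Lambda$ be the set of distinct nonzero eigenvalues of $H$. For $t\ge D$,
$$u_t=\sum_{\lambda\in\Lambda}c_\lambda(t)\lambda^t,$$
where the $c_\lambda$ are polynomials of degree less than $D$. The case $\Lambda=\emptyset$ is trivial.

**Step 1: The two cases.** Write $\lambda\sim\mu$ if $\lambda/\mu$ is a root of unity. This ratio has degree at most $D^2$ over $\mathbb Q$. A root of unity of order $r$ has degree $\phi(r)\ge\sqrt{r/2}$. Thus the order of the ratio is at most $2D^4$ and divides $P_D$. For $\mu\in\Lambda$, define the polynomial
$$v_\mu(z)=\sum_{\lambda\sim\mu}c_\lambda(z)(\lambda/\mu)^b.$$
For equivalent $\mu$, these polynomials differ by a nonzero constant factor. For $t=b+kP_D\ge D$ we have $u_t=\sum_\mu v_\mu(t)\mu^t$, with one $\mu$ from each equivalence class. No ratio of two of the corresponding numbers $\mu^{P_D}$ is a root of unity. By Fact 4, $u$ has finitely many zeros on the class $b$, unless every $v_\mu$ is the zero polynomial. In that case it vanishes on the class for all $t\ge D$.

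**Step 2: A rational test.** Let $\Gamma$ be the companion matrix of $\prod_{\mu\in\Lambda}(z-\mu)$. This polynomial is rational, and is obtained from the characteristic polynomial of $H$ by gcd computations. Put $J=H\otimes\Gamma^{-1}$. For $0\le i<|\Lambda|$ and $t\ge D^2$,
$$\operatorname{tr}\big((\beta\alpha\otimes\Gamma^i)J^t\big)=u_t\operatorname{tr}(\Gamma^{i-t})=\sum_{\lambda,\mu\in\Lambda}c_\lambda(t)\,\mu^i(\lambda/\mu)^t.\tag{3}$$

For $r\le2D^4$, let $\Phi_r$ be the $r$-th cyclotomic polynomial. Let $\Pi_r$ be the projection onto the kernel of $\Phi_r(J)^{D^2}$ along its image. This is a rational matrix, computable in polynomial time. Replacing $J^t$ by $\Pi_rJ^t$ in (3) retains exactly the terms in which $\lambda/\mu$ is a root of unity of order $r$.

On the class $t\equiv b\pmod r$, the retained sum is a polynomial in $t$ of degree less than $D$. We recover it by interpolation from $D$ values at polynomially bounded times. Adding these polynomials over $r$ gives
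$$\sum_{\mu\in\Lambda}\mu^iv_\mu(z).$$
The Vandermonde matrix $(\mu^i)$ is invertible. Hence these sums vanish for all $i$ exactly when all the $v_\mu$ vanish. ∎

## B Rings in Templates

**Lemma 2.** *The structural trace of a template with $n$ variables is periodic from time $n^2+1$ on, with period at most $g(n)$. Its letter at a time given in binary is computable in polynomial time.*

*Proof.* All matrices here are Boolean. Let $R_0$ and $R$ be the reflexive reachability matrices within slice $0$ and within a later slice. Let $E$ be the matrix of edges from one slice to the next, and put $B=ER$.

Let $C_s(u,v)=1$ if $u^s$ and $v^s$ have a common ancestor, counting each vertex as its own ancestor. Such an ancestor lies either in slice $s$ or earlier. Therefore
$$C_0=R_0^\top R_0,\qquad C_{s+1}=R^\top R\vee B^\top C_sB.$$
It follows that $C_s=U_s\vee(B^s)^\top C_0B^s$, where $U_0=0$ and $U_{s+1}=R^\top R\vee B^\top U_sB$.

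The sequence $U_s$ is increasing and becomes constant as soon as two consecutive terms agree. So it is constant from $s=n^2$ on. By Fact 1, $C_s$ is periodic for $s\ge n^2$, with period at most $g(n)$. Repeated squaring computes it in polynomial time.

Separation among the variables of slice $t\ge1$ is preserved by latent projection onto that slice (Verma and Pearl, 1990). The projection consists of the edges within the slice, together with a hidden common parent for each pair $u\ne v$ with $(E^\top C_{t-1}E)(u,v)=1$. So the letter at $t$ is a polynomial-time function of $C_{t-1}$. The letter at $0$ is computed directly in $G_0$. ∎

A *residue test* is a condition $t\bmod p\in S$, with $p$ written in unary and $S\subseteq\{0,\dots,p-1\}$.

**Lemma 3.** *From a Boolean formula over residue tests, one can construct in polynomial time a template and a proposition that holds structurally exactly at the times satisfying the formula.*

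*Proof.* Negate the formula and push negations to the leaves, where they are absorbed by complementing $S$. Represent the result by a two-terminal network. A test is a single edge, conjunction is series composition, and disjunction is parallel composition. The terminals $X,Y$ are joined by a path of true tests exactly when the original formula is false.

Create a variable for each node of the network. For each edge $\{j,j'\}$ with test $t\bmod p\in S$, create a private ring $W_0,\dots,W_{p-1}$ with edges
$$j^0\to W_0^0\leftarrow j'^{\,0},\qquad W_r^t\to W_{(r+1)\bmod p}^{t+1}.$$
Put $W_r$ in $Z$ for each $r\in S$. Finally, add the edges $X^t\to X^{t+1}$ and $Y^t\to Y^{t+1}$.

The component of $X^t$ in $G_t$ is the subdivided network in slice $0$, with pendant directed paths attached. Every path from $X^t$ to $Y^t$ therefore descends to $X^0$, crosses the network, and ascends from $Y^0$. Its only colliders are the vertices $W_0^0$ of the edges it uses, and none of its non-colliders lies in $Z^t$. The collider $W_0^0$ has exactly one descendant in slice $t$, namely $W^t_{t\bmod p}$. So it is open exactly when its test is true. Thus $(X\perp Y\mid Z)$ holds exactly when the original formula does. ∎

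*Proof of Theorem 3, Item 1.* Let $Q\ge2^m$ be the product of the first $m$ primes. Each binary digit of a residue of $t$ is a residue test. By Fact 2, for each label $a$ we can construct a formula over residue tests expressing
$$t\bmod Q<2^m\quad\text{and}\quad a\in w(t\bmod Q).$$
Apply Lemma 3 to each formula and take the disjoint union of the templates. ∎

## C Rings in Distributions

**Lemma 4 (Sums over rings).** *Let $k$ be a polynomial in $|x|$. For $1\le\ell\le2^k$ and $0\le r<\ell$, let $c(\ell,r)$ be an integer with $|c(\ell,r)|<2^{2^k}$. Suppose its sign and any specified binary digit of its absolute value are computable from $(x,\ell,r)$ in polynomial space. Then one can construct in polynomial time a circuit DBN with variables $X,Y$, uniform at all times, such that for all sufficiently large $t$,*
$$X^t\perp Y^t\iff\sum_{\ell=1}^{2^k}c(\ell,t\bmod\ell)=0.$$

*Proof.* Put $B=2^k$, and set $c(\ell,r)=0$ for $r\ge\ell$. The DBN contains a random ring of order $k$. At time $0$ it also draws and retains a uniform $r\in\{0,\dots,2^k-1\}$.

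Alongside the ring, it simulates the following randomized machine, one step per slice. The machine tosses at most $B$ fair coins. If the first head occurs at toss $j$, it outputs
$$\xi=\operatorname{sign}c(\ell,r)\cdot\big(\text{the digit of }|c(\ell,r)|\text{ of weight }2^{B-j}\big).$$
If no head occurs, it outputs $\xi=0$. Then $\mathbb E[\xi\mid\ell,r]=2^{-B}c(\ell,r)$.

The machine uses polynomial space, so one step is computed by a circuit of polynomial size. It halts by some time $t_0$ for every outcome of the coins, and it retains $\xi$ afterwards.

Regard $X$ and $Y$ as signs in $\{\pm1\}$. In every slice, $X$ is a fresh fair sign. If the machine has halted, $\xi\ne0$ and $t\bmod\ell=r$, set $Y=\xi X$. Otherwise let $Y$ be another fresh fair sign. Both variables are uniform, and for $t\ge t_0$,
$$\mathbb E[X^tY^t]=2^{-2k-B}\sum_{\ell=1}^{2^k}c(\ell,t\bmod\ell).$$
Two uniform signs are independent exactly when their product has mean zero. ∎

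*Proof of Theorem 3, Item 2.*

**Step 1: The circuit.** The standard tableau construction gives a NAND circuit for $w$ with nodes $1,\dots,N$, where $\max(2,m)\le N\le2^{\mathrm{poly}(|x|)}$. Nodes $1,\dots,m$ are the digits of $s$, with node $j$ having weight $2^{j-1}$. Every later node $j$ is the NAND of two earlier nodes $j',j''$, computable from $(x,j)$ in polynomial space. Each label $a$ has an output node $o(a)$. Let $y_j(s)\in\{0,1\}$ be the value of node $j$ on input $s$.

**Step 2: The rings.** Let $p_1<\dots<p_{2N}$ be the first $2N$ primes, and put
$$M=\prod_{j\le N}p_j,\qquad Q=\prod_{j\le2N}p_j,\qquad K=\sum_{j\le2N}p_j.$$
Since $p_{N+1}\ge5$, we have $Q\ge4^NM\ge2^mNM$. Decompose each time as
$$t=Kt'+\kappa,\quad0\le\kappa<K,\qquad\text{and set}\qquad z_j=t'\bmod p_j.$$
Then $\kappa$ is a function of $t\bmod K$, and $z_j$ is a function of $t\bmod Kp_j$.

For $j\le2N$, let $e_j\in[0,Q)$ be congruent to $1$ modulo $p_j$ and to $0$ modulo the other primes dividing $Q$. For $j\le N$, define $f_j\in[0,M)$ in the same way with respect to $M$. Put
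$$h_j=\begin{cases}f_j+2^{j-1}NM,&j\le m,\\ f_j,&m<j\le N.\end{cases}$$
All $e_j$ and $h_j$ lie in $[0,Q)$.

**Step 3: One time for each input.** For $0\le s<2^m$, define
$$T(s)=\sum_{j\le N}h_jy_j(s)=sNM+\sum_{j\le N}f_jy_j(s).$$
This number satisfies
$$sNM\le T(s)<(s+1)NM\le Q,\qquad T(s)\equiv y_j(s)\pmod{p_j}\quad(j\le N).\tag{4}$$
By the Chinese remainder theorem, $\sum_{j\le2N}e_j\,(T(s)\bmod p_j)$ is congruent to $T(s)$ modulo $Q$. It lies in $[0,KQ)$, so it equals $T(s)+\kappa(s)Q$ for a unique integer $\kappa(s)\in[0,K)$. Set $\theta_s=KT(s)+\kappa(s)$. By (4),
$$0\le\theta_0<\theta_1<\dots<\theta_{2^m-1}<KQ.\tag{5}$$

**Step 4: Recognizing these times.** With $[\cdot]$ denoting an indicator, define
$$\lambda(t)=\sum_{j\le2N}e_jz_j-\sum_{j\le N}h_jz_j-\kappa Q,$$
$$\nu_a(t)=\sum_{j\le N}[z_j>1]+\sum_{m<j\le N}[z_j\ne1-z_{j'}z_{j''}]+[z_{o(a)}\ne1],$$
$$\sigma_a(t)=\lambda(t)+2KQ\,\nu_a(t).$$
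Each of the three parts of $\lambda$ has absolute value less than $KQ$, and only the first is positive. Thus $|\lambda(t)|<2KQ$. Since $\nu_a(t)$ is a nonnegative integer, $\sigma_a(t)=0$ holds exactly when $\lambda(t)=\nu_a(t)=0$. We claim that
$$\sigma_a(t)=0\iff t\equiv\theta_s\pmod{KQ}\ \text{ for some }s\text{ with }a\in w(s).\tag{6}$$

Suppose $\sigma_a(t)=0$. From $\nu_a(t)=0$, there is an $s$ with $a\in w(s)$ and $z_j=y_j(s)$ for all $j\le N$. From $\lambda(t)=0$, we obtain
$$\sum_{j\le2N}e_jz_j=T(s)+\kappa Q.$$
The left side is congruent to $t'$ modulo $Q$, so $t'\equiv T(s)\pmod Q$. Consequently $z_j=T(s)\bmod p_j$ for all $j\le2N$. The displayed equation now gives $\kappa=\kappa(s)$, and hence $t\equiv\theta_s\pmod{KQ}$.

Conversely, suppose $t\equiv\theta_s\pmod{KQ}$ and $a\in w(s)$. Then $t'\equiv T(s)\pmod Q$ and $\kappa=\kappa(s)$. By (4), $z_j=y_j(s)$ for $j\le N$, so $\nu_a(t)=0$. The definition of $\kappa(s)$ gives $\lambda(t)=0$. This proves (6).

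**Step 5: Realization by a DBN.** The function $\sigma_a$ is a sum of $O(N)$ terms. Each depends only on $t\bmod\ell$, where $\ell$ is $K$ times a product of at most three of the primes. Let $c_a(\ell,r)$ be the sum of the terms with modulus $\ell$, evaluated at residue $r$. Then
$$\sigma_a(t)=\sum_\ell c_a(\ell,t\bmod\ell).$$
The moduli and the bit lengths of the coefficients are both polynomial in $N$. They are therefore less than $2^k$ for some $k=\mathrm{poly}(|x|)$.

It remains to compute the digits in polynomial space. The primes and $K$ are found by enumeration. The inverse of $Q/p_j$ modulo $p_j$ is found using a running product modulo $p_j$, and $e_j$ is this inverse times $Q/p_j$. The same applies to $f_j$. Each $c_a(\ell,r)$ is thus obtained by a constant number of rounds of iterated sums and products, applied to exponentially long lists that can be generated in polynomial space. By Fact 2, each round needs space logarithmic in the length of its input. Recomputing intermediate digits on demand gives polynomial space overall.

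Apply Lemma 4 to each $c_a$ and take the disjoint union. By (6), the limit trace has the letter $w(s)$ at times congruent to $\theta_s$ modulo $KQ$, and the empty letter at all other times. By (5), the DBN spells $w$. ∎

## D Proof of Main Results

### D.1 Reading a Spelled Word

Every word below carries a label $\mathsf{on}$ at every $s$, so its letters are nonempty.

**Lemma 5 (Quantifiers).** *Let $s$ be the concatenation $y_q\cdots y_1$ of nonempty bit strings of equal length, with $y_1$ least significant. Let $w(s)$ contain*

- *$\mathsf{val}$ if $\psi(y_1,\dots,y_q)$ holds;*
- *$S_j$ if $y_1,\dots,y_j$ consist of zeros, for $0\le j\le q$, so that $S_0=\mathsf{on}$;*
- *$E_j$ if $y_1,\dots,y_j$ consist of ones, for $1\le j\le q$.*

*For each quantifier prefix there is a prefix-independent LTL formula of size $O(q)$ that holds on a trace spelling $w$ exactly when $\mathsf Q_qy_q\cdots\mathsf Q_1y_1\,\psi$ is true.*

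*Proof.* Put $\varphi_0=\mathsf{val}$ and
$$\varphi_j=\begin{cases}\neg E_j\ \mathsf U\ (S_{j-1}\wedge\varphi_{j-1}),&\mathsf Q_j=\exists,\\ \neg\big(\neg E_j\ \mathsf U\ (S_{j-1}\wedge\neg\varphi_{j-1})\big),&\mathsf Q_j=\forall.\end{cases}$$
Consider a position of the limit trace that carries $S_j$. The until operator ranges from this position up to and including the next position carrying $E_j$. In this range $y_{j+1},\dots,y_q$ are fixed, and $S_{j-1}$ occurs exactly once for each value of $y_j$. Empty letters carry neither label and have no effect.

By induction, $\varphi_j$ holds at this position exactly when $\mathsf Q_jy_j\cdots\mathsf Q_1y_1\,\psi$ is true for the current $y_{j+1},\dots,y_q$. The required formula is $\Box\Diamond(S_q\wedge\varphi_q)$. ∎

**Lemma 6 (Regular languages).** *Let $w(s)$ contain $\mathsf{val}$ if $\beta(s)=1$, $\mathsf{first}$ if $s=0$, and $\mathsf{last}$ if $s=2^m-1$. For every regular language $R$ there is a prefix-independent NBA, depending only on $R$, that accepts a trace spelling $w$ exactly when $\beta(0)\cdots\beta(2^m-1)\in R$.*

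*Proof.* Let $R'$ be the set of finite words with three properties: the initial letter contains $\mathsf{first}$; the final letter is the only one containing $\mathsf{last}$; and the values of $\mathsf{val}$ on the nonempty letters form a word of $R$. This language is regular. Take an NBA for the words containing infinitely many disjoint factors in $R'$. This condition is prefix-independent. In the limit trace, a factor with the first two properties is exactly one pass through $w$. ∎

### D.2 Proof of Theorem 1

**Step 1: Period (proof of (1)).** The upper bound is Lemma 2. The lower bound is attained by Example 4.3 of Aghamov et al. (2025), which we recover as follows. Apply Lemma 3 to the conjunction of the tests $t\equiv0\pmod p$ over all primes $p\le z$. The template has $(1+o(1))z^2/(2\ln z)$ variables, and its period is $\exp((1+o(1))z)$. Take the largest $z$ that fits within $n$ variables, and pad with isolated variables.

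**Step 2: Recurrence (proof of (2)).** By Lemma 2, a proposition holds infinitely often exactly when it holds at some time $t$ with $n^2<t\le n^2+g(n)$. Any $t>n^2$ at which it holds is a valid witness, so the problem is in NP. For hardness, spell the truth table of a SAT instance using Theorem 3(1), and ask whether $\Box\Diamond\mathsf{val}$ holds.

**Step 3: LTL and automata (proof of (3)).** Membership in PSPACE is Main Result 4.1 of Aghamov et al. (2025). For LTL hardness, take a quantified Boolean formula and apply Lemma 5 with strings of length one. For NBA hardness, fix a PSPACE-complete language and apply Fact 3 and Lemma 6. In both cases every label is given by a formula of polynomial size, so Theorem 3(1) constructs the template. ∎

### D.3 Proof of Theorem 2

**Step 1: Computing the limit trace.** The slices form a Markov chain. Let $D_0$ be its number of states, $F$ its transition matrix and $\mu_0$ its initial distribution. A proposition $(X\perp Y\mid Z)$ holds at time $t$ exactly when
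$$u_t=\sum_{x,y,z}\big(\Pr\nolimits_t(x,y,z)\Pr\nolimits_t(z)-\Pr\nolimits_t(x,z)\Pr\nolimits_t(y,z)\big)^2$$
is zero, where $\Pr_t$ is the distribution of slice $t$. This expression is a homogeneous quartic form in $\mu_0F^t$. Hence
$$u_t=\mu_0^{\otimes4}(F^{\otimes4})^t\beta$$
for a rational vector $\beta$. The dimension is $D=D_0^4$, and all entries are computable in exponential time.

By Lemma 1, the limit trace exists and its period divides $P=P_D$. The number $P$ has exponentially many digits. The letter of the limit trace at any position $b<P$ is computable in exponential time.

**Step 2: Period (proof of (1)).** For $n$ binary variables, $D=2^{4n}$ and so $\ln P=O(2^{16n})$. The DBN of Remark 1 has $O(k)$ variables. By (2), its period is $\operatorname{lcm}(1,\dots,2^k)=\exp((1+o(1))2^k)$. Take $k=\Omega(n)$.

**Step 3: Recurrence (proof of (2)).** For membership in NEXP, guess $b<P$ and compute the letter of the limit trace at $b$. For hardness, take a language in NEXP whose verifier uses witnesses $s$ of exponential length $m$. Let $w(s)$ contain $\mathsf{val}$ when the verifier accepts $s$. Apply Theorem 3(2) and ask whether $\Box\Diamond\mathsf{val}$ holds.

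**Step 4: LTL (proof of (3)).** An alternating machine evaluates the formula on the limit trace, storing positions modulo $P$. To evaluate $\varphi\,\mathsf U\,\varphi'$ at $b$, it guesses $d<P$. It then checks universally that $\varphi'$ holds at $b+d$ and that $\varphi$ holds at $b+d'$ for every $d'<d$. Restricting to $d<P$ loses nothing, by periodicity. The other operators are treated in the usual way, and atoms are evaluated by Step 1. Each branch takes exponential time, with a number of alternations linear in the size of the formula.

For hardness, write the given language in the form (1). The word of Lemma 5 has polynomially many labels and letters computable in exponential time. Theorem 3(2) therefore spells it.

**Step 5: Automata (proof of (4)).** Form the product of the NBA with the positions modulo $P$. Its vertices have descriptions of exponential length, and its edges are computable by Step 1. A reachable cycle through an accepting state can be found in nondeterministic exponential space. By Savitch's theorem, the problem is in EXPSPACE.

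For hardness, fix an EXPSPACE-complete language $L$. Padding its inputs to exponential length gives a language in PSPACE, to which we apply Fact 3. We obtain a fixed regular language $R$ and formulas $\beta_x$, in exponentially many variables and computable in exponential time, such that $x\in L$ exactly when the truth table of $\beta_x$ lies in $R$. Theorem 3(2) and Lemma 6 complete the reduction.

**Step 6: Arbitrary specifications (proof of (5)).** The Skolem problem reduces to checking $\Diamond(X\perp Y)$ by Lemma 5.1 of Aghamov et al. (2025). This property is expressible both in LTL and by an NBA.

Conversely, assume an oracle for the Skolem problem. For each proposition, consider each residue class modulo $P$ on which $u_t$ has finitely many zeros. The restriction of $u$ to this class is a rational linear recurrence. Query its successive tails until one has no zero. On all the other classes, $u_t$ vanishes from time $D$ on. We thereby compute a time after which the trace equals the limit trace, and we compute the earlier letters directly. Model checking an explicitly given ultimately periodic word is decidable. ∎

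## E Proof of Theorem 4

Our lower bounds use circuit DBNs with propositions $(X\perp Y)$, where $X$ and $Y$ are uniform bits. We transform any such DBN, with variables $v_1,\dots,v_n$, into a noisy one with the same trace. A *flip* means an independent inversion with probability $\varepsilon$. Write $\widetilde{\Pr}$ and $\widetilde{\mathbb E}$ for probabilities and expectations in the new DBN.

**Step 1: Noisy gates.** For every $v_i$ add a parentless variable $\eta_i$, equal to $1$ with probability $\varepsilon$ in each slice. Fair coins remain fair coins. A deterministic rule $v_i=f(\mathrm{pa})$ is replaced by $f(\mathrm{pa})\oplus\eta_i$, followed by a flip. For both kinds of table and each $b\in\{0,1\}$,
$$\sum_{\eta\in\{0,1\}}(-1)^\eta\,\widetilde{\Pr}(\eta)\,\widetilde{\Pr}(b\mid\mathrm{pa},\eta)=(1-2\varepsilon)\Pr(b\mid\mathrm{pa}).\tag{7}$$
For a coin, both sides equal $(1-2\varepsilon)/2$. For a deterministic rule, the left side is $(1-\varepsilon)^2-\varepsilon^2=1-2\varepsilon$ when $b=f(\mathrm{pa})$. Otherwise it is $(1-\varepsilon)\varepsilon-\varepsilon(1-\varepsilon)=0$.

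Let $\Xi_t$ be the parity of all $\eta_i^{s}$ with $i\le n$ and $s\le t$. Multiplying (7) over the $n(t+1)$ original variables up to time $t$, and summing over their values, gives
$$\widetilde{\mathbb E}\big[(-1)^{X^t+Y^t+\Xi_t}\big]=(1-2\varepsilon)^{n(t+1)}\,\mathbb E\big[(-1)^{X^t+Y^t}\big].\tag{8}$$

**Step 2: A noisy parity record.** Add variables $\pi_1,\dots,\pi_n$. Each $\pi_i^t$ equals $\pi_{i-1}^t\oplus\eta_i^t$, followed by a flip. Here $\pi_0^t$ stands for $\pi_n^{t-1}$, or for $0$ when $t=0$. Then $\pi_n^t$ equals $\Xi_t$ after $n(t+1)$ flips. These flips are independent of all the $v_i$ and $\eta_i$, since no $\pi_j$ is a parent of those variables.

**Step 3: The new propositions.** For each proposition $(X\perp Y)$, add a fresh fair coin $X_*$. Add also a variable $Y_*$ equal to $X_*\oplus X\oplus Y\oplus\pi_n$, followed by a flip. Both are uniform. Each independent flip multiplies the expectation of a parity by $1-2\varepsilon$, so (8) gives
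$$\widetilde{\mathbb E}\big[(-1)^{X_*^t+Y_*^t}\big]=(1-2\varepsilon)^{2n(t+1)+1}\,\mathbb E\big[(-1)^{X^t+Y^t}\big].$$
The factor is nonzero. Hence $(X_*\perp Y_*)$ holds in the new DBN at exactly the times when $(X\perp Y)$ holds in the original one.

The new DBN has $3n+2|\mathcal A|$ variables, at most four parents per variable, and all table entries in $\{\varepsilon,\frac12,1-\varepsilon\}$. It is constructed in polynomial time, so the period bound and all three hardness results carry over. ∎
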